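# THE PONTRYAGIN MAXIMUM PRINCIPLE WITHOUT QUASI-SOLIDITY: BOREL DATA AND THE SCHUR PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** General maximum principles for infinite-dimensional problems with terminal constraints assume a qualification such as finite codimensionality or quasi-solidity. We show that in a large family of dual state spaces the qualification can be replaced by measurability of the data. The family contains $\ell_\infty$, the Hölder and Nikol'skii spaces on bounded smooth domains, and the interpolation spaces $(X_0,X_1)_{\alpha,\infty}$ of all compact embeddings. Suppose that the dynamics and the cost integrand satisfy the usual boundedness and differentiability conditions and are weak\* Borel, and that the closed target is either weak\* closed or convex and weak\* Borel. Then every optimal process has a nontrivial, possibly abnormal, multiplier in the full dual space. For separable control sets and weak\* closed targets we determine exactly the dual spaces in which the principle always holds: they are the duals of spaces with the Schur property. As an example we treat an infinite lattice with an exact terminal condition at every site.

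**Key words.** Pontryagin maximum principle, infinite-dimensional problems, terminal constraints, Schur property, Baire category

**AMS subject classifications.** 49K27, 46B20, 93B05

## 1. Introduction

For a finite-dimensional system the Pontryagin maximum principle holds whatever the closed target set may be. In 1964 Yu. V. Egorov [5] showed that this is false in infinite dimensions, and the general theory has since been developed under additional hypotheses. Li and Yao [15], Fattorini [7], and Fattorini and Frankowska [8] used finite codimensionality of the target or of a related set; see also the book of Li and Yong [16]. For nonconvex targets the corresponding hypothesis is normal compactness [12], [19].

Krastanov, Ribarska, and Tsachev [14] proved the principle in an arbitrary Banach space. They assumed that the difference of the set $\mathcal P$ of endpoint variations and the convex target $S$ is *quasi-solid*, i.e., that its closed convex hull has an interior point relative to its closed affine hull. A nonconvex counterpart, based on uniform tangent sets, was given in [13]. More recently, finite codimensionality has been reformulated as an a priori estimate [17], [18]. Unless the target is large, all these conditions are quantitative assumptions on the linearization along the unknown optimal process.

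Their role is easily described. Consider the set $\mathcal P-S+\bar x(T)$, where $\bar x(T)$ is the optimal endpoint. If the cone it generates is not dense, then there is an abnormal multiplier. If its closure is a neighborhood of the origin, then there is a normal one. In infinite dimensions a third case appears, in which the cone is dense but the closure of the set contains no ball about the origin. This is the case in which the principle can fail.

Arbitrary Banach spaces were admitted in [14] in order to have the freedom to choose one, namely $L_\infty$, in which the qualification can be verified for a given model. We ask whether the state space can be chosen so that the third case does not occur at all.

Our main result (Theorem 2.4) gives an affirmative answer for Borel problems. We introduce the *spaces of product type*, which include $\ell_\infty$ and the Hölder and Nikol'skii spaces on bounded smooth domains. In these spaces the maximum principle holds under the boundedness and differentiability hypotheses of [14], provided that the data are weak\* Borel and the closed target is convex or weak\* closed. The control set need not be convex, compact, or separable. The target may be a single point, and nothing is assumed about the set of variations.

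For separable control sets and weak\* closed targets the answer is complete: the principle holds for all such problems in $Z^*$ if and only if $Z$ has the Schur property (Theorem 2.5). Thus it holds for them in $\ell_\infty$ but not in the isomorphic space $L_\infty[0,1]$. The same isomorphism shows that measurability cannot be omitted from the main result.

The scope of these statements should be made clear. The multiplier belongs to the full dual of the state space. As in finite dimensions, it may be abnormal, and it may be uninformative if the controls are too few for the chosen space. What we prove is that a failure of local controllability is always detected by an exact solution of the adjoint equation. Hence a uniqueness argument for that equation suffices to obtain the normal form of the principle. As in [14], our state equation contains no unbounded operator, but we also obtain a multiplier rule that does not depend on the form of the equation (Theorem 2.6).

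The closest results we know come from Banach space theory. Johnson, Nasseri, Schechtman, and Tkocz [10] constructed a nonsurjective operator on $\ell_\infty$ with dense range and noted that it cannot be weak\* continuous. Borwein, Fabian, and Vanderwerff [2] characterized the Schur property by differentiability of convex functions on the dual. The use of Baire category to obtain automatic regularity of Borel objects on $\ell_\infty$ goes back to Christensen [3], and the block construction in Lemma 3.1 is the one used for filters by Talagrand [23]. The variational part of our proof follows the methods of [8], [13], and [16].

Section 2 contains the problem and the results. The positive results are proved in section 3, and the necessity of the Schur property in section 4. In section 5 we consider a lattice system, for which the abstract multipliers can be replaced by ordinary sequences of functions.

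## 2. Statement of the problem and formulation of the main results

We study the problem

$$
J(u):=\int_0^T f^0(t,x(t),u(t))\,dt\to\min \tag{2.1}
$$

subject to

$$
\dot x(t)=f(t,x(t),u(t))\ \text{ a.e. in }[0,T],\qquad x(0)=x_0,\qquad x(T)\in S,\qquad u\in\mathcal U. \tag{2.2}
$$

Here $\mathcal U$ is the set of strongly measurable functions from $[0,T]$ to $U$. All Banach spaces are real. The standing hypotheses are the following.

**(H1)** $S$ is a closed subset of a Banach space $X$, and $U$ is a metric space.

**(H2)** The map $F:=(f^0,f):[0,T]\times X\times U\to\mathbb R\times X$ is strongly measurable in $t$ and Fréchet differentiable in $x$. The maps $F(t,\cdot,\cdot)$ and $F'_x(t,\cdot,\cdot)$ are continuous, and $\|F\|\le M$, $\|F'_x\|\le M$ for some constant $M$.

Each $u\in\mathcal U$ determines a unique trajectory $x_u$. We put $\mathcal R:=\{x_u(T):u\in\mathcal U\}$ and

$$
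H(t,x,u,\psi^0,\psi):=\psi^0f^0(t,x,u)+\langle\psi,f(t,x,u)\rangle .
$$

Let $d_S$ be the distance to $S$. The Clarke tangent cone $T_S(\bar s)$ consists of those $h$ for which $d_S(s+\rho h)/\rho\to0$ as $s\to\bar s$ in $S$ and $\rho\downarrow0$. Equivalently, $d_S^\circ(\bar s;h)\le0$, where

$$
d_S^\circ(a;h):=\limsup_{a'\to a,\ \rho\downarrow0}\frac{d_S(a'+\rho h)-d_S(a')}{\rho}
$$

is sublinear in $h$. For convex $S$ this cone is the closed cone generated by $S-\bar s$ (see [4, Chap. 2]).

**Definition 2.1.** A *multiplier* for an admissible pair $(\bar x,\bar u)$ is a nonzero pair $(\psi^0,\psi)\in(-\infty,0]\times C([0,T];X^*)$ such that

$$
\dot\psi(t)=-f'_x(t,\bar x(t),\bar u(t))^*\psi(t)-\psi^0 (f^0)'_x(t,\bar x(t),\bar u(t)), \tag{2.3}
$$

$$
H(t,\bar x(t),w,\psi^0,\psi(t))\le H(t,\bar x(t),\bar u(t),\psi^0,\psi(t))\quad\text{a.e., for each }w\in U, \tag{2.4}
$$

$$
\langle\psi(T),h\rangle\ge0\quad\text{for each }h\in T_S(\bar x(T)). \tag{2.5}
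$$

It is *abnormal* if $\psi^0=0$.

Equation (2.3) is understood in integrated form after pairing with each element of $X$. The null set in (2.4) can be chosen independent of $w$ if $U$ is separable. The same is true if $F$ is continuous in $t$, since (2.4) then holds at every Lebesgue point of its right-hand side.

A Banach space has the *Schur property* if its weakly null sequences converge to zero in norm. The basic example is $\ell_1$.

If $X=Z^*$ with $Z$ separable, the word *Borel* will refer to the weak\* topology of $X$. This $\sigma$-algebra is standard and is generated by the elements of $Z$. A *Souslin set* is the image of a standard Borel space under a Borel map. Souslin sets are preserved by countable unions, finite products, and Borel images and preimages. In a Polish space they have the Baire property [11].

**Definition 2.2.** The dual $X$ of a separable Banach space is *of product type* if there are nonempty norm compact sets $D_n\subset X$, $n\ge1$, such that

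- every series $\sum_n x_n$ with $x_n\in D_n$ converges weak\*;
- every point of the closed unit ball of $X$ is the sum of such a series.

For $\ell_\infty$ one takes $D_n=[-1,1]e_n$. The same choice works for any $\ell_\infty$-sum of a sequence of finite-dimensional spaces. Further examples come from the standard decomposition in real interpolation.

**Proposition 2.3.** *If a Banach space $X_1$ is compactly embedded in a Banach space $X_0$ and $0<\alpha<1$, then $X=(X_0,X_1)_{\alpha,\infty}$ is of product type.*

*Proof.* We may assume that $\|\cdot\|_0\le\|\cdot\|_1$ and use the norm

$$
\|x\|=\sup_{m\ge0}2^{m\alpha}K(2^{-m},x),\qquad K(r,x):=\inf_{b\in X_1}\big(\|x-b\|_0+r\|b\|_1\big).
$$

The unit ball is closed and totally bounded in $X_0$, hence compact there. By the Dixmier–Ng theorem [20], $X$ is the dual of the space of linear functionals that are $X_0$-continuous on this ball. This predual is separable, and on bounded sets the weak\* topology is that of $X_0$.

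Let $D_n$ be the closure in $X$ of

$$
\{y\in X_1:\ \|y\|_0\le6\cdot2^{-n\alpha},\ \|y\|_1\le6\cdot2^{n(1-\alpha)}\}.
$$

It is compact because $\|y\|\le\|y\|_0^{1-\alpha}\|y\|_1^{\alpha}$. For $x_n\in D_n$ we have $K(2^{-m},x_n)\le6\cdot2^{-n\alpha}\min\{1,2^{n-m}\}$. Thus the partial sums of $\sum x_n$ are bounded in $X$ and converge in $X_0$.

If $\|x\|\le1$, choose $b_0=0$ and $b_n\in X_1$ with $\|x-b_n\|_0+2^{-n}\|b_n\|_1\le2^{1-n\alpha}$. Then $b_n-b_{n-1}\in D_n$, and the sum of these differences is $x$. □

On a bounded smooth domain, the Nikol'skii space $B^s_{p,\infty}$ equals $(L_p,W_p^m)_{s/m,\infty}$ for $0<s<m$ and $1\le p\le\infty$ [9]. It is therefore of product type. For $p=\infty$ and noninteger $s$ this is the Hölder space $C^s$.

In place of quasi-solidity we use either of the following assumptions.

**(A)** $X=Z^*$, where $Z$ has the Schur property; $S$ is weak\* closed; and $U$ is separable.

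**(B)** $X$ is of product type; $S$ is weak\* closed, or is convex and Borel; and $F$ is jointly Borel for some standard Borel structure on $U$ whose members are Borel sets of the metric.

In (B) the set $U$ may be any Polish space. It may also be any weak\* Borel subset of the dual of a separable space, with the norm metric. In the latter case, sequential continuity of $F$ for the weak\* topologies is more than enough.

**Theorem 2.4.** *Let (H1), (H2), and one of (A), (B) hold.*

*(i) Every optimal pair of (2.1)–(2.2) has a multiplier.*

*(ii) If some admissible pair has no abnormal multiplier, then $0\in\operatorname{int}(\mathcal R-S)$.*

Already for $f=0$, part (ii) says that in a space of product type every boundary point of a closed convex Borel set is a support point.

**Theorem 2.5.** *For a Banach space $Z$ the following statements are equivalent.*

*(i) $Z$ has the Schur property.*

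*(ii) For every problem (2.1)–(2.2) in $X=Z^*$ that satisfies (H1) and (H2), with $U$ separable and $S$ weak\* closed, every optimal pair has a multiplier.*

The last result applies to any state equation with a continuously differentiable endpoint map and a closed bounded convex set of controls.

**Theorem 2.6.** *Let $V$ be a closed bounded convex subset of a Banach space, and let $S\subset X$ be closed. Let $\Phi=(\Phi^0,\Phi^1)$, with values in $\mathbb R\times X$, be continuously differentiable on an open set containing $V$. Let $\bar v$ be a local minimizer of $\Phi^0$ on $\{v\in V:\Phi^1(v)\in S\}$, and put $Q:=\Phi'(\bar v)(V-\bar v)$. Assume either that $X$ and $S$ are as in (A) and $Q$ is weak\* compact, or that $X$ and $S$ are as in (B) and $Q$ is a Souslin set.*

*Then there is a nonzero $(\psi^0,\xi)\in(-\infty,0]\times X^*$ that is nonpositive on $Q$ and such that $\xi$ is nonnegative on $T_S(\Phi^1(\bar v))$.*

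## 3. Proof of the main result

We proceed in six steps. In the first three, $Y$ is a dual space with closed unit ball $B$, and we treat two cases simultaneously.

(a) The predual of $Y$ has the Schur property. A set is called *tame* if it is nonempty, convex, and weak\* compact.

(b) $Y$ is of product type. A set is called *tame* if it is nonempty, convex, and Souslin.

In both cases nonempty weak\* compact convex sets are tame, and so are sums and scalar multiples of tame sets.

**Step 1. From density to a uniform estimate.** This step contains the main idea. Its conclusion replaces the constraint qualification.

**Lemma 3.1.** *Let $A_1\subset A_2\subset\cdots$ be tame sets whose union is norm dense in $Y$. For every $\delta>0$ there is $k$ such that $B\subset A_k+\delta B$.*

*Proof in case* (a). Otherwise choose $y_k\in B\setminus(A_k+\delta B)$ for each $k$. Weak\* separation gives unit vectors $z_k$ of the predual with

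$$
\langle a,z_k\rangle\le\langle y_k,z_k\rangle\le1\quad\text{for all }a\in A_k .
$$

Hence $\limsup_k\langle y,z_k\rangle\le1$ for $y\in\bigcup A_k$ and, by density, for all $y\in Y$. Applying this to all real multiples of $y$, we find that $(z_k)$ is weakly null. This contradicts the Schur property.

*Proof in case* (b). Let $\Omega_n\subset3D_n$ be a finite $2^{-n}\delta$-net of $3D_n$. On the compact metrizable space $\Omega:=\prod_n\Omega_n$ define $\sigma(\omega):=\sum_n\omega_n$. This map is Borel, being a pointwise weak\* limit of continuous maps. Definition 2.2 gives

$$
3B\subset\sigma(\Omega)+\delta B. \tag{3.1}
$$

The tame sets $A_k':=A_k+\frac\delta2B$ increase and cover $Y$. Their preimages under $\sigma$ cover $\Omega$ and have the Baire property. By Baire's theorem one of them, say $\sigma^{-1}(A_l')$, is comeager in a cylinder

$$
\Omega':=\{\omega:\ \omega_n=\omega_n^0\text{ for }n\le n_0\}.
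$$

Choose dense open subsets $O_1\supset O_2\supset\cdots$ of $\Omega'$ with $\sigma(\bigcap_jO_j)\subset A'_l$.

We construct integers $n_0<n_1<\cdots$ and the remaining coordinates of a point $\omega^0\in\Omega'$ so that

$$
\omega\in\Omega'\ \text{ and }\ \omega_n=\omega^0_n\text{ for }n_{j-1}<n\le n_j\quad\Longrightarrow\quad\omega\in O_j. \tag{3.2}
$$

Suppose that $n_{j-1}$ is given. The points of $\Omega'$ have only finitely many initial segments of length $n_{j-1}$. Since $O_j$ is open and dense, the first segment can be followed by a nonempty word such that the resulting cylinder lies in $O_j$. Lengthen this word so that it also serves the second segment, and continue through the list. The final word defines $n_j$ and the coordinates of $\omega^0$ in the block $(n_{j-1},n_j]$.

Now take any $\omega\in\Omega$. Let $\omega'$ agree with $\omega$ on the odd-numbered blocks and with $\omega^0$ elsewhere. Define $\omega''$ in the same way with the even-numbered blocks. By (3.2) each of these points lies in infinitely many $O_j$, and hence in all of them. Thus $\sigma(\omega'),\sigma(\omega'')\in A_l'$. Moreover,

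$$
\sigma(\omega)=\sigma(\omega')+\sigma(\omega'')+r(\omega),\qquad r(\omega):=\sum_{n\le n_0}(\omega_n-\omega_n^0)-\sigma(\omega^0).
$$

The function $r$ takes only finitely many values, so there is $k\ge l$ with $r(\Omega)\subset A_k'$. Convexity gives $\frac13\sigma(\Omega)\subset A_k'$. By (3.1),

$$
B\subset A_k+\Big(\frac\delta2+\frac\delta3\Big)B\subset A_k+\delta B.\qquad\square
$$

**Step 2. Tame sets of tangent directions.** Let $\Sigma\subset Y$ be weak\* closed. In case (b) we also allow $\Sigma$ to be norm closed, convex, and Borel. Fix $\bar y\in\Sigma$. We cover a dense part of the tangent cone by sets to which Lemma 3.1 applies.

**Lemma 3.2.** *There are increasing tame sets $C_k\subset kB$ and numbers $r_k>0$ such that $T_\Sigma(\bar y)$ lies in the norm closure of $\bigcup C_k$ and*

$$
d_\Sigma(s+\rho c)\le\rho/8\quad\text{whenever } c\in C_k,\ s\in\Sigma,\ \|s-\bar y\|<r_k,\ 0<\rho<r_k. \tag{3.3}
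$$

*Proof.* If $\Sigma$ is convex and Borel, take $C_k:=k(\Sigma-\bar y)\cap kB$ and $r_k:=1/(8k)$. For $c=k(s'-\bar y)$ with $s'\in\Sigma$, the point $s+\rho k(s'-s)$ belongs to $\Sigma$. Its distance from $s+\rho c$ is $\rho k\|s-\bar y\|\le\rho/8$.

Suppose now that $\Sigma$ is weak\* closed. Then $d_\Sigma$ is weak\* lower semicontinuous, because $\{d_\Sigma\le r\}=\bigcap_{r'>r}(\Sigma+r'B)$. Put

$$
C_k:=\{c\in kB:\ d_\Sigma^\circ(a;c)\le1/8\text{ whenever }\|a-\bar y\|<1/k\}.
$$

These sets are convex, contain $0$, and increase. A vector $c\in kB$ belongs to $C_k$ if and only if

$$
d_\Sigma(a+\rho c)\le d_\Sigma(a)+\rho/8\quad\text{whenever }\rho>0,\ \|a-\bar y\|+k\rho<1/k. \tag{3.4}
$$

Indeed, (3.4) implies $c\in C_k$ by the definition of $d^\circ_\Sigma$. The converse follows by integrating the derivative of the Lipschitz function $\rho\mapsto d_\Sigma(a+\rho c)$.

By (3.4), $C_k$ is weak\* compact and (3.3) holds with $r_k=1/(k(k+1))$. Finally, if $d_\Sigma^\circ(\bar y;c)\le0$, then $c$ satisfies (3.4) for all large $k$. □

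**Step 3. An abstract alternative.** Here we combine the two lemmas with Ekeland's variational principle. Let $(\mathcal M,d)$ be a complete metric space, and let $\Phi:\mathcal M\to Y$ be continuous, with $\Phi(\bar m)=\bar y$.

A convex set $Q\subset Y$ containing $0$ is a *set of uniform variations* at $\bar m$ if there is $L>0$ with the following property. For each $\eta>0$ there is a neighborhood of $\bar m$ such that, for every $m$ in it, every $q\in Q$, and all sufficiently small $\rho>0$, some $m'\in\mathcal M$ satisfies

$$
d(m',m)\le L\rho,\qquad\|\Phi(m')-\Phi(m)-\rho q\|\le\eta\rho. \tag{3.5}
$$

How small $\rho$ must be may depend on $m$ and $q$.

**Proposition 3.3.** *Let $Q$ be a set of uniform variations at $\bar m$. Suppose that it contains increasing tame sets $Q_k\ni0$ whose union is norm dense in $Q$. Then at least one of the following holds.*

1. *There is a nonzero $\Psi\in Y^*$ with $\langle\Psi,q\rangle\le0\le\langle\Psi,c\rangle$ for all $q\in Q$ and $c\in T_\Sigma(\bar y)$.*
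2. *$0\in\operatorname{int}(\Phi(\mathcal O)-\Sigma)$ for every neighborhood $\mathcal O$ of $\bar m$.*

*Proof.* Suppose that the first statement fails. By the Hahn–Banach theorem the convex cone $\mathbb R_+Q-T_\Sigma(\bar y)$ is dense. Hence the increasing tame sets $kQ_k-C_k$ have dense union, and Lemma 3.1 gives $k$ such that

$$
B\subset kQ-C_k+\tfrac18B. \tag{3.6}
$$

Put $R:=kL+k+1$. Choose $r\in(0,r_k)$ so that the closed $r$-ball about $\bar m$ lies in $\mathcal O$ and in the neighborhood corresponding to $\eta=1/(8k)$.

Let $\|y\|\le r/(4R)$. Consider $\varphi(m,s):=\|\Phi(m)-s-y\|$ on $\mathcal M\times\Sigma$ with the sum metric. Since $\varphi(\bar m,\bar y)=\|y\|$, Ekeland's principle [6] gives a point $(m,s)$ within distance $r$ of $(\bar m,\bar y)$ such that

$$
\varphi(m',s')\ge\varphi(m,s)-\frac{d(m',m)+\|s'-s\|}{4R}\quad\text{for all }(m',s'). \tag{3.7}
$$

Assume that $b:=\Phi(m)-s-y\ne0$. By (3.6),

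$$
-b/\|b\|=kq-c+e,\qquad q\in Q,\quad c\in C_k,\quad\|e\|\le1/8 .
$$

For small $\rho<\|b\|$, (3.5) and (3.3) give $m'\in\mathcal M$ and $s'\in\Sigma$ with

$$
d(m',m)\le kL\rho,\qquad\|\Phi(m')-\Phi(m)-k\rho q\|\le\rho/8,\qquad\|s'-s-\rho c\|\le\rho/4 .
$$

Then $\varphi(m',s')\le\|b\|-\rho/2$, whereas (3.7) gives $\varphi(m',s')\ge\|b\|-\rho/4$. This contradiction shows that $b=0$, so $y\in\Phi(\mathcal O)-\Sigma$. □

**Step 4. Variations of the control system.** We return to (2.1)–(2.2) and construct a set of uniform variations by means of diffuse perturbations of the control (cf. [16, Chap. 4]).

Take $Y=\mathbb R\times X$ with the maximum norm. Under (A) we are in case (a). Under (B) we are in case (b), as is seen by adding $[-1,1]\times\{0\}$ to the sets $\{0\}\times D_n$. Put

$$
y_u(t):=\Big(\int_0^tf^0(s,x_u(s),u(s))\,ds,\ x_u(t)\Big),\qquad\Phi(u):=y_u(T).
$$

We regard $F$ as a function of $y\in Y$ that is independent of the first coordinate, and write $\Lambda_u(t):=F'_y(t,y_u(t),u(t))$.

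Controls that agree almost everywhere are identified. The metric $d(u,u'):=\operatorname{meas}\{t:u(t)\ne u'(t)\}$ on $\mathcal U$ is complete, since a rapidly Cauchy sequence is eventually constant at almost every $t$. Gronwall's inequality gives

$$
\|y_u-y_{u'}\|_\infty\le2Me^{MT}d(u,u'). \tag{3.8}
$$

Let $\Xi$ consist of the finite families $\theta=(I_j,w_j,\lambda_j)_j$, where the $I_j\subset[0,T]$ are intervals with rational endpoints, $w_j\in U$, $\lambda_j\ge0$, and $\sum\lambda_j\le1$. Set

$$
h_{u,j}(t):=F(t,y_u(t),w_j)-F(t,y_u(t),u(t)),\qquad g_u^\theta:=\sum_j\lambda_j\mathbf 1_{I_j}h_{u,j},
$$

and let $z_u^\theta$ be the solution of

$$
\dot z=\Lambda_u(t)z+g_u^\theta(t),\qquad z(0)=0. \tag{3.9}
$$

Fix an admissible pair $(\bar x,\bar u)$. The set $Q:=\{z_{\bar u}^\theta(T):\theta\in\Xi\}$ is convex and contains $0$.

**Lemma 3.4.** *$Q$ is a set of uniform variations of $\Phi$ at $\bar u$.*

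*Proof.* Fix $u$, $\theta$, and $\rho\in(0,1)$. Choose disjoint subintervals of $[0,1)$ of lengths $\rho\lambda_j$, and let $\chi_j$ be the $1$-periodic extensions of their indicator functions. For a Bochner integrable $h$,

$$
\sup_t\Big\|\int_0^t\big(\chi_j(Ns/T)-\rho\lambda_j\big)h(s)\,ds\Big\|\to0\quad\text{as }N\to\infty .
$$

This is immediate for step functions and follows in general by their density in $L_1$. Hence, for a large integer $N$, the disjoint sets $E_j:=\{t\in I_j:\chi_j(Nt/T)=1\}$ satisfy

$$
\sup_t\Big\|\sum_j\int_{E_j\cap[0,t]}h_{u,j}\,ds-\rho\int_0^tg_u^\theta\,ds\Big\|\le\rho^2. \tag{3.10}
$$

Let $u'=w_j$ on $E_j$ and $u'=u$ elsewhere. Then $d(u',u)\le\rho T$, so $\Delta:=y_{u'}-y_u$ is $O(\rho)$ by (3.8). We have

$$
\Delta(t)=\int_0^t\big[F(s,y_{u'},u)-F(s,y_u,u)\big]ds+\sum_j\int_{E_j\cap[0,t]}\big[F(s,y_{u'},w_j)-F(s,y_{u'},u)\big]ds .
$$

By dominated convergence, the first term is $\int_0^t\Lambda_u\Delta\,ds+o(\rho)$, uniformly in $t$. Replacing $y_{u'}$ by $y_u$ in the second term changes it by $O(\rho^2)$. Now (3.10) and Gronwall's inequality give

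$$
\Phi(u')=\Phi(u)+\rho z_u^\theta(T)+o(\rho).
$$

It remains to prove that $\sup_\theta\|z_u^\theta-z_{\bar u}^\theta\|_\infty\to0$ as $u\to\bar u$. It suffices to consider arbitrary $\theta_n$ and controls $u_n$ with $\sum d(u_n,\bar u)<\infty$. For almost every $t$ we have $u_n(t)=\bar u(t)$ for large $n$, so $\Lambda_{u_n}(t)\to\Lambda_{\bar u}(t)$ in operator norm. Since $\|z_{\bar u}^\theta\|_\infty\le2MTe^{MT}$ for all $\theta$, dominated convergence yields

$$
\int_0^T\big\|(\Lambda_{u_n}-\Lambda_{\bar u})z_{\bar u}^{\theta_n}\big\|\,dt\to0 .
$$

Also,

$$
\int_0^T\big\|g_{u_n}^{\theta_n}-g_{\bar u}^{\theta_n}\big\|\,dt\le2MT\|y_{u_n}-y_{\bar u}\|_\infty+2M\,d(u_n,\bar u)\to0 .
$$

Gronwall's inequality, applied to the difference of the two equations (3.9), completes the proof. □

**Step 5. Tameness of the variations.** This is the only place where the assumptions on $U$ in (A) and (B) are used. Write $z_I(t,w)$ for $z_{\bar u}^\theta(t)$ when $\theta$ is the single triple $(I,w,1)$. Then $Q$ is the convex hull of $0$ and the vectors $z_I(T,w)$.

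Assume (A). Each map $z_I(T,\cdot)$ is continuous by dominated convergence, so $Q$ has a dense sequence $(q_n)$. We take $Q_k:=\operatorname{co}\{0,q_1,\dots,q_k\}$.

Assume (B). After a change on a null set, $\bar u$ is Borel for the metric of $U$, and hence for the Borel structure in (B). Therefore the map

$$
(t,h)\mapsto\Lambda_{\bar u}(t)h=\lim_{n\to\infty}n\big[F(t,y_{\bar u}(t)+h/n,\bar u(t))-F(t,y_{\bar u}(t),\bar u(t))\big]
$$

is Borel. The forcing term in the equation for $z_I(\cdot,w)$ is Borel in $(t,w)$. Pairing with elements of the predual and using Fubini's theorem, we see that every Picard iterate of this equation is Borel in $(t,w)$. Hence so is their limit $z_I$.

The set $Q$ is thus a countable union of images of the standard Borel spaces $U^n\times\{\lambda\in\mathbb R^n_+:\sum\lambda_j\le1\}$ under the Borel maps

$$
(w,\lambda)\mapsto\sum_j\lambda_jz_{I_j}(T,w_j).
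$$

It is a Souslin set, and we take $Q_k:=Q$.

**Step 6. Deriving the maximum principle.** Let $(\bar x,\bar u)$ be optimal, and put $\Sigma:=(-\infty,J(\bar u)]\times S$. This set satisfies the assumptions of Step 2. Its tangent cone at $\Phi(\bar u)$ is $(-\infty,0]\times T_S(\bar x(T))$.

By optimality, $(-\varepsilon,0)\notin\Phi(\mathcal U)-\Sigma$ for every $\varepsilon>0$. Hence the first statement of Proposition 3.3 holds with some $\Psi\neq0$.

Let $G(t,s)$ be the evolution operator of $\dot z=\Lambda_{\bar u}(t)z$, and set $\Psi(t):=G(T,t)^*\Psi$. Since $F$ does not depend on the first coordinate, $\Psi(t)=(\psi^0,\psi(t))$ with $\psi^0$ constant, and $\psi$ solves (2.3). Nonnegativity of $\Psi$ on the tangent cone gives $\psi^0\le0$ and (2.5). By variation of constants,

$$
0\ge\langle\Psi,z_I(T,w)\rangle=\int_I\big[H(t,\bar x,w,\psi^0,\psi)-H(t,\bar x,\bar u,\psi^0,\psi)\big]dt
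$$

for every rational interval $I$ and every $w\in U$. This implies (2.4) and proves Theorem 2.4(i).

For (ii), apply Proposition 3.3 in the space $X$ to the map $u\mapsto x_u(T)$, the set $S$, and the projections of $Q$ and $Q_k$ onto $X$. By the same computation, its first statement would produce an abnormal multiplier. Hence the second statement holds, and Theorem 2.4 is proved. □

*Proof of Theorem 2.6.* Take $\mathcal M=V$. For $m\in V$ and $q=\Phi'(\bar v)(v-\bar v)$ put $m':=m+\rho(v-m)$. Then

$$
\|m'-m\|\le\rho\operatorname{diam}V,\qquad\Phi(m')=\Phi(m)+\rho\,\Phi'(m)(v-m)+o(\rho).
$$

As $m\to\bar v$, the vector $\Phi'(m)(v-m)$ tends to $q$ uniformly in $v\in V$. Thus $Q$ is a tame set of uniform variations. Apply Proposition 3.3 with $\Sigma=(-\infty,\Phi^0(\bar v)]\times S$. Local optimality excludes the second statement, and the first is the assertion. □

## 4. Necessity of the Schur property

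*Proof of Theorem 2.5.* By Theorem 2.4, (i) implies (ii). For the converse we start with an observation. Suppose that a closed set $S\ni0$ and a vector $e$ satisfy

$$
T_S(0)=X,\qquad\tau e\notin S\quad\text{for }0<\tau\le1. \tag{4.1}
$$

Consider the problem

$$
-\int_0^1u\,dt\to\min,\qquad\dot x=ue,\quad x(0)=0,\quad x(1)\in S,\quad u(t)\in[-1,1]. \tag{4.2}
$$

Every admissible control has $\int_0^1u\,dt\le0$, so $\bar u=0$ is optimal. Conditions (2.3) and (2.5) force $\psi=0$, and then (2.4) forces $\psi^0=0$. Thus there is no multiplier.

Let $Z$ fail the Schur property. We construct a weak\* closed set satisfying (4.1). By the Bessaga–Pełczyński selection principle [1], $Z$ contains a weakly null basic sequence $(z_n)_{n\ge0}$ of unit vectors. Extending its coordinate functionals, we obtain $e_n\in X$ with $\langle e_m,z_n\rangle=\delta_{mn}$ and $C:=\sup_n\|e_n\|<\infty$.

For $n\ge1$ put

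$$
I_n:=(2^{-n},2^{2-n}),\qquad\gamma_n(\tau):=\frac1n\operatorname{dist}(\tau,\mathbb R\setminus I_n).
$$

These intervals cover $(0,2)$, and no point belongs to more than two of them. Define

$$
S:=\big\{x\in X:\ |\langle x,z_n\rangle|\ge\gamma_n(\langle x,z_0\rangle)\text{ for all }n\ge1\big\}.
$$

This set is weak\* closed, contains $0$, and contains no $\tau e_0$ with $0<\tau\le1$.

Fix $h\in X$, and let $x\in S$ and $x':=x+\rho h$. The point $x'$ can violate the $n$th inequality only if $\langle x',z_0\rangle\in I_n$. Hence it violates at most two inequalities, and their indices satisfy $2^{-n}<\|x'\|$. Since $\gamma_n$ is Lipschitz with constant $1/n$, the amount $\varepsilon_n$ of a violation satisfies

$$
\varepsilon_n\le\rho\big(\|h\|/n+|\langle h,z_n\rangle|\big).
$$

Adding $\pm\varepsilon_ne_n$, with a suitable sign, restores the $n$th inequality and affects no other. Consequently,

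$$
\frac{d_S(x+\rho h)}\rho\le2C\sup\Big\{\frac{\|h\|}n+|\langle h,z_n\rangle|:\ 2^{-n}<\|x\|+\rho\|h\|\Big\},
$$

where the supremum of the empty set is $0$. The right-hand side tends to zero as $x\to0$ and $\rho\downarrow0$, because $(z_n)$ is weakly null. Thus $T_S(0)=X$, and (4.1) holds with $e=e_0$. □

**Remark 4.1.** In $L_\infty[0,1]$ the target can be taken convex. Let $\pi:L_\infty\to\ell_2$ assign to a function its Rademacher coefficients. This map is weak\* continuous, and it is onto by Khintchine's inequality. The set

$$
S=\{x:|\pi_n(x)|\le2^{-n}\text{ for all }n\}
$$

is convex and weak\* closed. It generates a dense cone because $\pi$ is open. Hence (4.1) holds for any $e$ with $\pi_n(e)=1/n$.

By Pełczyński's theorem [1], $L_\infty[0,1]$ is isomorphic to $\ell_\infty$. Transporting the example, as is done for operators in [10], gives a problem (4.2) in $\ell_\infty$ with a closed convex target and no multiplier. Therefore the Borel assumption on a convex target cannot be dropped from (B).

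**Remark 4.2.** The index $\infty$ in Proposition 2.3 is essential for the maximum principle. For $1\le q<\infty$ the space $(X_0,X_1)_{\alpha,q}$ is separable. In a separable infinite-dimensional space, any compact symmetric convex set $S$ with dense span satisfies (4.1), with $e$ outside this span.

**Remark 4.3.** For convex $S$, the first-order data of a problem do not allow a stronger conclusion than that of Theorem 2.4(i). Let an admissible pair have a multiplier $\Psi(t)=(\psi^0,\psi(t))$, and write $\bar y=y_{\bar u}$. Choose $e\in Y$ with $\langle\Psi(T),e\rangle=1$, and put $\kappa(r):=r^2/(1+r^2)$. Consider the following system for $y=(y^0,x)$:

$$
\dot y=F(t,\bar y(t),u)+\Lambda_{\bar u}(t)(y-\bar y(t))-\kappa\big(y^0-\bar y^0(t)\big)\,G(T,t)^{-1}e,\qquad y(0)=\bar y(0).
$$

It has the same velocities along $\bar y$ as the original system, and the same linearization along $(\bar y,\bar u)$. By (2.3) and (2.4), each of its trajectories satisfies

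$$
\langle\Psi(T),y(T)-\bar y(T)\rangle\le-\int_0^T\kappa(y^0-\bar y^0)\,dt .
$$

If $x(T)\in S$ and $y^0(T)\le\bar y^0(T)$, then the left-hand side is nonnegative, and so $y^0\equiv\bar y^0$. Thus $\bar u$ minimizes $y^0(T)$ for the new system under the constraint $x(T)\in S$.

## 5. An example: Exact steering of an infinite lattice

Consider the problem

$$
\sum_{i\in\mathbb Z^d}c_i\int_0^Tg^0(x_i,u_i)\,dt\to\min
$$

subject to

$$
\dot x_i=g\big((x_{i+j})_{|j|\le1}\big)+\beta u_i,\qquad u_i(t)\in K,\qquad i\in\mathbb Z^d, \tag{5.1}
$$

with $x(0)$ and $x(T)$ prescribed in $X=\ell_\infty(\mathbb Z^d;\mathbb R^n)$. Here $\beta$ is a matrix, $K\subset\mathbb R^m$ is compact and convex, and the weights $c_i\ge0$ are summable. The functions $g$ and $g^0$ are continuously differentiable, $g'$ is bounded, and $g^0$ is convex in $u_i$. Each $u_i$ is an arbitrary measurable function.

Let $\Lambda_x(t)$ be the Jacobian of the right-hand side of (5.1) along a trajectory $x$. It is a band matrix, so its transpose acts on all sequences.

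A solution $(\hat x,\hat u)$ of (5.1) is a *limit of translates* of $(\bar x,\bar u)$ if there are $i_k\in\mathbb Z^d$ such that, for each $j$, $\bar x_{i_k+j}\to\hat x_j$ uniformly and $\bar u_{i_k+j}\to\hat u_j$ weak\* in $L_\infty$. The process itself is one such limit. This notion comes from the theory of limit operators [21], and the localization in the following proof is in the spirit of Shnol's theorem [22].

**Theorem 5.1.** *If $(\bar x,\bar u)$ is optimal for this problem, then at least one of the following holds.*

*(i) There is $\psi\in C([0,T];\ell_1)$ with*

$$
\dot\psi_i=-(\Lambda_{\bar x}^\top\psi)_i+c_i\,g^0_x(\bar x_i,\bar u_i)
$$

*such that, for all $i$ and almost all $t$, the point $\bar u_i(t)$ maximizes $\psi_i(t)\cdot\beta w-c_ig^0(\bar x_i(t),w)$ over $w\in K$.*

*(ii) There are a limit of translates $(\hat x,\hat u)$ and a nonzero solution of $\dot\psi=-\Lambda_{\hat x}^\top\psi$ with $|\psi_i(t)|\le C(1+|i|)^{d+1}$ such that, for all $i$ and almost all $t$, the point $\hat u_i(t)$ maximizes $\psi_i(t)\cdot\beta w$ over $w\in K$.*

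*Proof.* The controls form a weak\* compact convex subset $V$ of $L_\infty([0,T]\times\mathbb Z^d;\mathbb R^m)$. Let $\Phi(u)$ be the pair formed by the cost and the endpoint. The derivatives of $g$ and $g^0$ are uniformly continuous on bounded sets. Hence the implicit function theorem, applied to the integral form of (5.1) in $C([0,T];X)$, shows that $\Phi$ is continuously differentiable.

For $(\psi^0,\xi)\in\mathbb R\times\ell_1$, let $\psi\in C([0,T];\ell_1)$ solve

$$
\dot\psi_i=-(\Lambda_{\bar x}^\top\psi)_i-\psi^0c_i\,g_x^0(\bar x_i,\bar u_i),\qquad\psi(T)=\xi .
$$

Integration by parts gives

$$
\langle(\psi^0,\xi),\Phi'(\bar u)v\rangle=\sum_i\int_0^T\big(\beta^\top\psi_i+\psi^0c_i\,g_u^0(\bar x_i,\bar u_i)\big)\cdot v_i\,dt. \tag{5.2}
$$

Thus $\Phi'(\bar u)$ is weak\* continuous, and $Q=\Phi'(\bar u)(V-\bar u)$ is weak\* compact. Theorem 2.6 provides a nonzero $(\psi^0,\xi)\in(-\infty,0]\times X^*$ that is nonpositive on $Q$.

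Suppose first that $\psi^0\neq0$, and normalize so that $\psi^0=-1$. A variation of the control at a single site produces an endpoint variation in $c_0$, because $\Lambda_{\bar x}(t)$ preserves $c_0$. For such variations we may replace $\xi$ by its restriction to $c_0$, which is an element of $\ell_1$. Now (5.2) and the convexity of $g^0$ give (i).

Suppose next that $\psi^0=0$. Then $0$ is not an interior point of the projection $P$ of $Q$ onto $X$. Separating the weak\* compact set $P$ from points of norm at most $1/k$, we find unit vectors $\xi^k\in\ell_1$ with $\sup_P\xi^k\le1/k$. Let $\psi^k$ be the corresponding adjoint solutions, with $\psi^0=0$. By (5.2),

$$
\sum_ia_i^k\le\frac1k,\qquad\text{where}\quad a_i^k:=\int_0^T\max_{w\in K}\,\psi_i^k\cdot\beta(w-\bar u_i)\,dt\ge0 .
$$

Put $\mu_j:=(1+|j|)^{-d-1}$ and $\mu:=\sum_j\mu_j$. Then

$$
\sum_i\sum_j\mu_j\big(|\xi^k_{i+j}|+ka^k_{i+j}\big)\le2\mu\sum_i|\xi_i^k| .
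$$

Hence there is $i_k$ with $\xi^k_{i_k}\ne0$ and

$$
\sum_j\mu_j\big(|\xi^k_{i_k+j}|+ka^k_{i_k+j}\big)\le2\mu|\xi^k_{i_k}|. \tag{5.3}
$$

Set $\tilde\psi^k_j:=\psi^k_{i_k+j}/|\xi^k_{i_k}|$. Then $|\tilde\psi^k_0(T)|=1$ and $\sup_j\mu_j|\tilde\psi^k_j(T)|\le2\mu$. The translated band matrices are uniformly bounded in this weighted norm. By Gronwall's inequality, $|\tilde\psi_j^k(t)|\le C/\mu_j$ with $C$ independent of $k$.

For each $j$, the functions $\tilde\psi_j^k$ and $\bar x_{i_k+j}$ are therefore uniformly bounded and uniformly Lipschitz. Along a diagonal subsequence they converge uniformly to some $\psi_j$ and $\hat x_j$, and $\bar u_{i_k+j}$ converges weak\* to some $\hat u_j$ with values in $K$. Each state equation and each adjoint equation involves finitely many sites and passes to the limit. Moreover, $|\psi_0(T)|=1$.

Finally, (5.3) gives $a^k_{i_k+j}/|\xi^k_{i_k}|\le2\mu/(k\mu_j)$. In the limit,

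$$
\int_0^T\max_{w\in K}\,\psi_j\cdot\beta(w-\hat u_j)\,dt=0\quad\text{for every }j .
$$

The integrand is nonnegative, so (ii) follows. □

Both alternatives can be seen in the chain of particles

$$
\ddot q_i=W'(q_{i+1}-q_i)-W'(q_i-q_{i-1})+u_i,\qquad|u_i|\le1,\qquad i\in\mathbb Z,
$$

where $W''$ is continuous, positive, and bounded. Let the forces act only on a periodic set of particles. After grouping each period into one site, the system has the form (5.1). The components $\phi_i$ of an abnormal adjoint solution that are conjugate to the velocities satisfy

$$
\ddot\phi_i=k_i(\phi_{i+1}-\phi_i)-k_{i-1}(\phi_i-\phi_{i-1}),\qquad k_i:=W''(\hat q_{i+1}-\hat q_i)>0. \tag{5.4}
$$

The components conjugate to the positions are $-\dot\phi_i$.

First, let $W''\equiv1$, let the forces act on the even-numbered particles, and consider the chain at rest. The maximum condition forces $\phi_{2j}=0$, and then (5.4) gives $\phi_{2j+1}=-\phi_{2j-1}$. Hence there is no abnormal multiplier in $\ell_2$. Nor is the chain locally controllable in $\ell_2$: the reachable displacements of the odd particles have the form $(s_j+s_{j+1})_j$ with $s\in\ell_2$, and these form a proper subspace. So in $\ell_2$ we are in the third case described in the introduction. In $\ell_\infty$ the missing multiplier exists. It is obtained by averaging, with a translation invariant mean, against the standing wave

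$$
\phi_{2j}=0,\qquad\phi_{2j+1}=(-1)^j\cos(\sqrt2\,t).
$$

Second, let $W$ be general, and let two adjacent particles in each period be controlled, however long the period may be. Suppose that the optimal forces satisfy $\sup_i|\bar u_i(t)|\le1-\varepsilon$ on some time interval, with $\varepsilon>0$. Every limit of translates has the same property. In alternative (ii), $\phi$ would then vanish on this interval at two adjacent particles, and by (5.4) at all particles. Gronwall's inequality in the weighted norm would give $\psi\equiv0$. Thus (ii) is impossible, and the maximum principle holds in normal form with a summable adjoint variable.

## REFERENCES

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] J. M. Borwein, M. Fabian, and J. Vanderwerff, *Characterizations of Banach spaces via convex and other locally Lipschitz functions*, Acta Math. Vietnam., 22 (1997), pp. 53–69.

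[3] J. P. R. Christensen, *Topology and Borel Structure*, North-Holland, Amsterdam, 1974.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] Yu. V. Egorov, *Necessary conditions for optimality of control in Banach spaces*, Mat. Sb., 64(106) (1964), pp. 79–101 (in Russian).

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] H. O. Fattorini, *A unified theory of necessary conditions for nonlinear nonconvex control systems*, Appl. Math. Optim., 15 (1987), pp. 141–185.

[8] H. O. Fattorini and H. Frankowska, *Necessary conditions for infinite-dimensional control problems*, Math. Control Signals Systems, 4 (1991), pp. 41–67.

[9] H. Johnen and K. Scherer, *On the equivalence of the K-functional and moduli of continuity and some applications*, in Constructive Theory of Functions of Several Variables, Lecture Notes in Math. 571, Springer, Berlin, 1977, pp. 119–140.

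[10] W. B. Johnson, A. B. Nasseri, G. Schechtman, and T. Tkocz, *Injective Tauberian operators on $L_1$ and operators with dense range on $\ell_\infty$*, Canad. Math. Bull., 58 (2015), pp. 276–280.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] R. J. Kipka and Yu. S. Ledyaev, *Pontryagin maximum principle for control systems on infinite dimensional manifolds*, arXiv:1405.3996.

[13] M. I. Krastanov and N. K. Ribarska, *Nonseparation of sets and optimality conditions*, SIAM J. Control Optim., 55 (2017), pp. 1598–1618.

[14] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *A Pontryagin maximum principle for infinite-dimensional problems*, SIAM J. Control Optim., 49 (2011), pp. 2155–2182.

[15] X. Li and Y. Yao, *Maximum principle of distributed parameter systems with time lags*, in Distributed Parameter Systems, Lecture Notes in Control and Inform. Sci. 75, Springer, Berlin, 1985, pp. 410–427.

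[16] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[17] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[18] X. Liu, Q. Lü, and X. Zhang, *Finite codimensional controllability and optimal control problems with endpoint state constraints*, J. Math. Pures Appl., 138 (2020), pp. 164–203.

[19] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin, 2006.

[20] K.-F. Ng, *On a theorem of Dixmier*, Math. Scand., 29 (1971), pp. 279–280.

[21] V. Rabinovich, S. Roch, and B. Silbermann, *Limit Operators and Their Applications in Operator Theory*, Birkhäuser, Basel, 2004.

[22] È. È. Shnol', *On the behavior of the eigenfunctions of Schrödinger's equation*, Mat. Sb., 42(84) (1957), pp. 273–286 (in Russian).

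[23] M. Talagrand, *Compacts de fonctions mesurables et filtres non mesurables*, Studia Math., 67 (1980), pp. 13–43.
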